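# Negative Curvature and the Cost of Random Reshuffling on Weakly Convex Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected subgradient method with random reshuffling (RR) on an average of $n$ nonsmooth, weakly convex components $\phi_i(A_ix)+r(x)$ with bounded subgradients. The error is the expected squared gradient of the Moreau envelope at a random iterate. We bound it for all epochwise stepsizes and every number $T$ of epochs, in terms of the second moment of the data and the trace of the negative curvature.

For linear predictors with weakly convex losses and a convex regularizer, RR attains the dimension-free rate $O((nT)^{-1/2})$ of with-replacement SGD. The best earlier bound that we know of is $O(T^{-1/2})$. For arbitrary Lipschitz weakly convex components in dimension $d$, the rate is $O(\sqrt{d/(nT)})$.

A nonconvex regularizer changes the answer. For linear predictors with a weakly convex regularizer, the worst-case rate of RR with the best constant stepsize is $\Theta((nT)^{-1/2}+n^{-1/3}T^{-2/3})$. This is polynomially slower than SGD when $T\ll n$, and the lower bound holds for every sequence of permutations.

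## 1 Introduction

The subject of this paper is the finite-sum problem

$$\min_{x\in X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\phi_i(A_ix)+r(x), \tag{1}$$

where $X\subseteq\mathbb R^d$ is closed and convex. The losses $\phi_i$ and the regularizer $r$ may be both nonsmooth and nonconvex. When each $A_i$ is a single row $a_i^\top$, we speak of *linear predictors*. Robust phase retrieval and classification with a nonconvex penalty are examples. Matrices with a few rows cover low-rank matrix factorization, and multiples of the identity impose no structure at all.

Niu [1] compared three orders of visiting the components: independent sampling (SGD), a fixed cycle (IG), and a fresh random permutation in each epoch (RR). That report used the Moreau envelope to analyze RR on smooth nonconvex sums, and it left two questions. Can the envelope give a rate for RR on nonsmooth weakly convex sums, possibly better than that of SGD? And what happens when the number of epochs is small compared with $n$?

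### 1.1 Overview of Results

We answer both questions for (1), assuming Lipschitz weakly convex losses and bounded subgradients. Let $\Sigma=\frac1n\sum_iA_i^\top A_i$. Let $M\succeq0$ bound the negative curvature of $f$, as specified in Section 5.1, and let $\rho\ge\|M\|$. For linear predictors and a constant stepsize $\gamma$, Theorem 1 shows that RR satisfies the bound of SGD, up to a constant factor, with one additional term:

$$\gamma\,\min\{\|\Sigma\|\operatorname{tr}M,\ \ n\gamma\rho^2\operatorname{tr}\Sigma\}.$$

If all the negative curvature comes from the losses, this term is no larger than the noise term that SGD already has. If the regularizer is nonconvex, it can dominate. Section 6 shows that this really occurs, using hinge losses and a smooth regularizer.

## 2 Comparison of the Three Orderings

Table 1 gives the dependence on $n$ and $T$ after $nT$ subgradient evaluations.

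| Type of function | SGD [2] | IG, and earlier bound for RR [3] | RR, this paper |
|---|---|---|---|
| linear predictors, convex $r$ | $O((nT)^{-1/2})$ | $O(T^{-1/2})$ | $\Theta((nT)^{-1/2})$ |
| linear predictors, weakly convex $r$ | $O((nT)^{-1/2})$ | $O(T^{-1/2})$ | $\Theta((nT)^{-1/2}+n^{-1/3}T^{-2/3})$ |
| each $f_i$ depends on $p$ directions | $O((nT)^{-1/2})$ | $O(T^{-1/2})$ | $O(\sqrt p\,(nT)^{-1/2})$ |

*Table 1: Squared gradient of the Moreau envelope for Lipschitz weakly convex components. The symbol $\Theta$ refers to a uniformly random iterate and to the constant stepsize with the best worst case over the class.*

## 3 Random Reshuffling Method

### 3.1 Summary of Known Rates

For smooth nonconvex sums, RR has the rate $O(T^{-1}+n^{-1/3}T^{-2/3})$ [4], which is better than that of SGD only after about $n$ epochs. Koloskova et al. [5] ask whether the first term can be improved without harming the second. For smooth convex components, Liu [6] proved that the bound for RR is never worse than that for SGD. A recent survey is [7].

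For nonsmooth convex sums, Shamir [8] matched SGD on linear predictors within a single epoch. For general convex components, the multi-epoch rate $O(n^{-1/4}T^{-1/2})$ and related lower bounds appear in [9]; see also [10]. For weakly convex components, Li et al. [3] proved the rate $O(T^{-1/2})$, which gains nothing from $n$. The work [11] treats smooth components with a nonsmooth proximal term, and [12] proves convergence under local Lipschitz assumptions.

### 3.2 Review of Proof Techniques

Under RR the iterate depends on which indices remain, so the next subgradient is biased. The usual nonconvex analysis compares an epoch with a deterministic step or path. This requires $n\gamma\rho\lesssim1$, because nearby paths can separate by a factor $e^{n\gamma\rho}$. The natural stepsize $(nT)^{-1/2}$ violates the requirement whenever $T\ll n$.

We compare RR with a full subgradient path that is steered towards it by noisy feedback. The feedback prevents separation. The noise limits how much the comparison path learns about the permutation, and the resulting cost is proportional to $\operatorname{tr}M$.

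Several ingredients come from elsewhere. Rademacher complexity was used for sampling without replacement in [8]. We use Maurer's contraction argument [13], Marton's coupling [14], and the paired-sample information bound of [15]. Auxiliary noisy paths appear in the generalization analysis of [16]. The trace is suggested by control over Gaussian channels, where the cost of stabilization is the sum of the unstable poles [17]. Our lower bound stores visited indices in the iterate, an idea used in [9].

## 4 Weakly Convex Functions and Moreau Envelope

### 4.1 Background

Write $\|x\|_M^2=x^\top Mx$. A function is $\beta$-weakly convex if adding $\frac\beta2\|\cdot\|^2$ makes it convex. Its subdifferential is that of the convex sum, minus the gradient of the quadratic.

Suppose that $f+\frac12\|\cdot\|_M^2$ is convex near $X$ and that $\rho\ge\|M\|$ is positive. Let $F$ equal $f$ on $X$ and $+\infty$ outside. Then

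$$f(x)\ge f(z)+\langle v,x-z\rangle-\tfrac12\|x-z\|_M^2\qquad (x,z\in X,\ v\in\partial F(z)). \tag{2}$$

The Moreau envelope with parameter $1/(2\rho)$ is

$$e(x):=\min_{z\in X}\{f(z)+\rho\|z-x\|^2\}.$$

Its minimizer $\hat x$ is unique, and $\nabla e(x)=2\rho(x-\hat x)\in\partial F(\hat x)$. A small gradient of $e$ therefore places $x$ near a nearly stationary point.

### 4.2 SGD on Weakly Convex Functions

Suppose that subgradients are bounded by $G$ and that the initial gap is at most $\Delta$. Davis and Drusvyatskiy [2] showed that a uniformly random iterate $x$ among $N$ steps of projected SGD satisfies

$$\mathbb E\|\nabla e(x)\|^2\le \frac{2\Delta}{\gamma N}+2\gamma\rho G^2. \tag{3}$$

We use (3) only for comparison.

## 5 RR on Nonsmooth Weakly Convex Functions

### 5.1 Problem and Assumptions

**(A1) Losses.** Each $\phi_i$ is $1$-Lipschitz and $\beta_i$-weakly convex on an open convex set containing $A_iX$. Other Lipschitz constants can be absorbed into $A_i$.

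**(A2) Regularizer.** For some $M_0\succeq0$, the function $r+\frac12\|\cdot\|_{M_0}^2$ is convex on an open convex set containing $X$.

**(A3) Bounds.** Every $g\in\partial f_i(x)$ with $x\in X$ has $\|g\|\le G$. The initial point satisfies $f(x_0^0)-\inf_Xf\le\Delta$.

Set

$$\Sigma=\frac1n\sum_iA_i^\top A_i,\qquad M=M_0+\frac1n\sum_i\beta_iA_i^\top A_i,\qquad \Gamma^2=G^2+\operatorname{tr}\Sigma,$$

and fix any positive $\rho\ge\|M\|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 5.2 Algorithm RR

> **Initial:** $x_0^0\in X$ and stepsizes $\gamma_0,\dots,\gamma_{T-1}>0$.
>
> **Step:** In epoch $t$, draw an independent uniform permutation $\sigma_t$. For $k=0,\dots,n-1$, take $g_k^t\in\partial f_{\sigma_t(k+1)}(x_k^t)$ and set $x_{k+1}^t=\Pi_X(x_k^t-\gamma_tg_k^t)$. Put $x_0^{t+1}=x_n^t$.
>
> **Return:** $x_{\rm out}=x_k^t$, where $t$ has probability proportional to $\gamma_t$ and $k$ is uniform on $\{0,\dots,n-1\}$.

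Here $\Pi_X$ is the Euclidean projection, and subgradients are chosen by any fixed rule.

### 5.3 Convergence Analysis

**Theorem 1.** *Assume (A1)–(A3), and put*

$$P(\gamma)=\min\{\|\Sigma\|\operatorname{tr}M,\ n\gamma\rho^2\operatorname{tr}\Sigma\}.$$

*For all $n$, $T$ and all positive stepsizes,*

$$\mathbb E\|\nabla e(x_{\rm out})\|^2\le C\,\frac{\Delta+n\sum_t\gamma_t^2\big(\rho\Gamma^2+P(\gamma_t)\big)}{n\sum_t\gamma_t}.$$

Fix an epoch, condition on its starting point, and drop the index $t$. We will prove

$$\frac\gamma{48}\sum_{k<n}\mathbb E\|\nabla e(x_k)\|^2\le e(x_0)-\mathbb Ee(x_n)+Cn\gamma^2\big(\rho\Gamma^2+P(\gamma)\big). \tag{4}$$

Summing (4) over the epochs gives the theorem, because $\inf_Xf\le e\le f$ on $X$.

Let $i_k=\sigma(k+1)$, and let $S_k=\{i_k,\dots,i_{n-1}\}$ be the set of unused indices. Its size is $s_k=n-k$, and $\sum_{k<n}s_k^{-1/2}\le2\sqrt n$.

#### (a) The bias of one step

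Let $h_i(s)=\min\{\beta_is^2/2,\,2s\}$, which is $4$-Lipschitz on $[0,\infty)$. Define

$$\psi_i(x,z)=\phi_i(A_ix)-\phi_i(A_iz)-h_i(\|A_i(x-z)\|),\qquad \bar\psi=\frac1n\sum_i\psi_i .$$

Then $\psi_i(z,z)=0$ and

$$|\psi_i(x,z)-\psi_i(x',z')|\le5\|A_i(x-x')\|+5\|A_i(z-z')\|. \tag{5}$$

For $\zeta\in\partial\phi_i(A_ix)$, the two properties in (A1) together give $\langle\zeta,A_i(x-z)\rangle\ge\psi_i(x,z)$. Add the subgradient inequality for $r$, and use $h_j(s)\le\beta_js^2/2$ inside $\bar\psi$. For every $g\in\partial f_i(x)$ this yields

$$\langle g,x-z\rangle\ge f(x)-f(z)-\tfrac12\|x-z\|_M^2-(\bar\psi-\psi_i)(x,z).$$

Let $z\in X$ and $v\in\partial F(z)$ be determined by $i_0,\dots,i_{k-1}$ and by randomness independent of $\sigma$. Given these variables, $i_k$ is uniform on $S_k$. Using (2), we obtain

$$\mathbb E\langle g_k-v,x_k-z\rangle\ge-\mathbb E\|x_k-z\|_M^2-b_k(z), \tag{6}$$

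where the bias is

$$b_k(z):=\mathbb E\Big[\bar\psi(x_k,z)-\frac1{s_k}\sum_{i\in S_k}\psi_i(x_k,z)\Big].$$

#### (b) Two bounds on the bias

The first lemma is the contraction argument of [13] with a quadratic penalty.

**Lemma 1.** *Let $\xi_1,\dots,\xi_s$ be functions on a subset of a Euclidean space, with $|\xi_j(w)-\xi_j(w')|\le\|L_j(w-w')\|$ for matrices $L_j$. Let $\epsilon_j$ be independent uniform signs, and let $w$ be a random point that may depend on them. For every fixed $w^\circ$ and $\theta>0$,*

$$\mathbb E\sum_j\epsilon_j\xi_j(w)\le\frac\theta2\mathbb E\|w-w^\circ\|^2+\frac1\theta\sum_j\|L_j\|_F^2 .$$

*Proof.* Let $Z_j$ be independent standard Gaussian vectors and $\kappa=\sqrt{\pi/2}$, so that $\|u\|=\kappa\mathbb E|\langle Z_j,u\rangle|$. For any function $H$,

$$\begin{aligned}
\mathbb E_{\epsilon_j}\sup_w[H(w)+\epsilon_j\xi_j(w)]
&=\tfrac12\sup_{w,w'}[H(w)+H(w')+\xi_j(w)-\xi_j(w')]\\
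&\le\tfrac12\mathbb E\sup_{w,w'}[H(w)+H(w')+\kappa|\langle Z_j,L_j(w-w')\rangle|]\\
&=\mathbb E\sup_w[H(w)+\kappa\langle Z_j,L_j(w-w^\circ)\rangle].
\end{aligned}$$

The last line uses the symmetry in $w,w'$ and the symmetry of $Z_j$. Apply this for $j=1,\dots,s$ in turn to $\mathbb E\sup_w[\sum_j\epsilon_j\xi_j(w)-\frac\theta2\|w-w^\circ\|^2]$. The result is at most $\frac{\kappa^2}{2\theta}\mathbb E\|\sum_jL_j^\top Z_j\|^2\le\frac1\theta\sum_j\|L_j\|_F^2$. ∎

Below, $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma 2.** *Let $S$ be a uniform $s$-subset of $\{1,\dots,n\}$. Let $w=(x,z)\in X\times X$ be square integrable and arbitrarily dependent on $S$. Put $b=\mathbb E[\bar\psi(w)-\frac1s\sum_{i\in S}\psi_i(w)]$.*

*(i) For every deterministic $w^\circ$,*

$$b\le C\sqrt{\operatorname{tr}\Sigma\;\mathbb E\|w-w^\circ\|^2/s}.$$

*(ii) If $w^\circ$ is a function of a random variable $Y$, then for every $a>0$,*

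$$b\le C\Gamma\sqrt{\frac{\mathbb E\|w-w^\circ\|^2+\mathbb E\|x-z\|^2}{s}}+\frac{10}a\mathbb E\|x-z\|_\Sigma^2+\frac{10a}sI(S;Y).$$

*Proof.* Take $s$ independent uniform indices $J=(J_1,\dots,J_s)$, and enlarge their range at random to a set of size $s$. By symmetry this set is uniform, and given the set each $J_j$ is uniform on it. We may therefore realize $J$ so that the set is $S$, with $J$ conditionally independent of $(w,Y)$ given $S$.

Let $J'$ be an independent copy of $J$, and let $\epsilon$ be a vector of uniform signs, both independent of everything else. Set $(K_j^+,K_j^-)=(J_j',J_j)$ if $\epsilon_j=1$, and $(J_j,J_j')$ otherwise. The array $K$ is independent of $\epsilon$. With $\xi_j=\psi_{K_j^+}-\psi_{K_j^-}$ we have

$$sb=\mathbb E\sum_j\epsilon_j\xi_j(w).$$

By (5), the $\xi_j$ satisfy the hypothesis of Lemma 1 with $\|L_j\|_F^2=200(\|A_{K_j^+}\|_F^2+\|A_{K_j^-}\|_F^2)$. This has mean $400\operatorname{tr}\Sigma$. Apply Lemma 1 given $K$, take expectations, and optimize $\theta$. This proves (i).

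For (ii), let $m_j=\mathbb E[\epsilon_j\mid\epsilon_{<j},Y,K]$. Pinsker's inequality, the chain rule and data processing give

$$\tfrac12\sum_j\mathbb Em_j^2\le I(\epsilon;Y\mid K)\le I(\epsilon,K;Y)=I(J;Y)\le I(S;Y).$$

Using fresh randomness, flip $\epsilon_j$ with probability $q_j=(\epsilon_jm_j)_+/(1+|m_j|)$, and call the result $\epsilon_j'$. Then $\mathbb E[\epsilon_j'\mid\epsilon_{<j},\epsilon'_{<j},Y,K]=0$, so $\epsilon'$ is a uniform sign vector given $(Y,K)$. Also

$$\sum_j\mathbb Eq_j^2=\sum_j\mathbb E\frac{m_j^2}{2(1+|m_j|)}\le I(S;Y).$$

Averaging over the flips gives

$$sb=\mathbb E\sum_j\epsilon_j'\xi_j(w)+2\,\mathbb E\sum_jq_j\epsilon_j\xi_j(w).$$

By Lemma 1 given $(Y,K)$, the first term is at most $C\Gamma\sqrt{s\,\mathbb E\|w-w^\circ\|^2}$.

For the second term, put $u=x-z$ and $H(\tau)=\max_{0\le q\le1}(q\tau-aq^2/2)$. This function is $1$-Lipschitz and at most $\tau^2/(2a)$. By (5) and $\psi_i(z,z)=0$,

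$$2q_j|\xi_j(w)|\le10\big[aq_j^2+H(\|A_{J_j}u\|)+H(\|A_{J_j'}u\|)\big].$$

Since $J'$ is independent of $u$, we have $\mathbb EH(\|A_{J_j'}u\|)\le\mathbb E\|u\|_\Sigma^2/(2a)$. Finally,

$$\mathbb E\sum_j\big[H(\|A_{J_j}u\|)-H(\|A_{J_j'}u\|)\big]=\mathbb E\sum_j\epsilon_j\big[H(\|A_{K_j^-}u\|)-H(\|A_{K_j^+}u\|)\big].$$

Apply Lemma 1 given $K$, in the variable $u$ and with center $0$. It bounds the last expression by $C\Gamma\sqrt{s\,\mathbb E\|u\|^2}$. Adding the estimates proves (ii). ∎

#### (c) A comparison path that knows little about the permutation

The next entropy inequality is known in greater generality [18]. We include a short proof.

**Lemma 3.** *Let $S$ be a uniform $s$-subset. Obtain $S'$ by deleting an element that is uniform on $S$ given $(S,Y)$. Then $I(S';Y)\le(1-1/s)\,I(S;Y)$.*

*Proof.* Condition on $Y$, and list $S$ in a uniformly random order $J_1,\dots,J_s$. Put $d_j=\log(n-j+1)-\mathrm H(J_j\mid J_{<j})$, where $\mathrm H$ is entropy. The relative entropy of $\{J_1,\dots,J_j\}$ with respect to the uniform law is $d_1+\dots+d_j$. It therefore suffices to show that $d_j$ is nondecreasing.

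With $N=n-j+1$, exchangeability gives

$$d_{j+1}-d_j=I(J_j;J_{j+1}\mid J_{<j})-\log\frac N{N-1}.$$

Given $J_{<j}$, the two variables are distinct and have a common law $\pi$ on $N$ points. Data processing for the event that they differ shows that their mutual information is at least $-\log(1-\sum_i\pi_i^2)\ge\log\frac N{N-1}$. ∎

**Lemma 4.** *For points $y_0=x_0,y_1,\dots,y_n$ in $X$, write $D=\max_k\mathbb E\|x_k-y_k\|^2$.*

*(i) If $n\gamma\rho\le1$, there are deterministic $y_k$ with $D\le Cn\gamma^2\Gamma^2$.*

*(ii) Suppose that $\gamma\rho\le1/200$ and $\Sigma\ne0$. Put $a=\|\Sigma\|/\rho$ and $\Lambda^2=\Gamma^2+a\operatorname{tr}M$. There are random points $y_k$ and variables $Y_k$, with $y_0,\dots,y_k$ functions of $Y_k$, such that*

$$D\le Cn\gamma^2\Lambda^2,\qquad a\sum_{k<n}\frac{I(S_k;Y_k)}{s_k}\le Cn\gamma\Lambda^2 .$$

*Proof.* Let $v_k$ be the shortest element of $\partial f(y_k)$, so $\|v_k\|\le G$. Put $\delta_k=x_k-y_k$ and $D_k=\mathbb E\|\delta_k\|^2$.

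(i) Set $y_{k+1}=\Pi_X(y_k-\gamma v_k)$. By (6) and Lemma 2(i) with center $(y_k,y_k)$,

$$D_{k+1}\le(1+2\gamma\rho)D_k+C\gamma\Gamma\sqrt{D_k/s_k}+4\gamma^2G^2 .$$

Since $(1+2\gamma\rho)^n\le\exp(2)$, we get $D\le C\gamma\Gamma\sqrt{nD}+Cn\gamma^2G^2$. This proves (i).

(ii) Put $B=4(M+10\Sigma/a)$ and $\nu^2=20a$. Then $\|B\|\le44\rho$ and $\nu^2\operatorname{tr}B\le C\Lambda^2$. With fresh standard Gaussian vectors $Z_k$, define

$$W_k=B^{1/2}\delta_k+\nu Z_k,\qquad y_{k+1}=\Pi_X\big(y_k-\gamma v_k+\gamma B^{1/2}W_k\big),\qquad Y_k=(W_0,\dots,W_{k-1}).$$

Write $I_k=I(S_k;Y_k)$ and $Q_k=\mathbb E\|\delta_k\|_B^2$. Given $(S_{k+1},Y_k,\delta_k)$, the law of $W_k$ has relative entropy $\|\delta_k\|_B^2/(2\nu^2)$ with respect to the law of $\nu Z_k$. Hence $I(S_{k+1};W_k\mid Y_k)\le Q_k/(2\nu^2)$. The chain rule and Lemma 3 give

$$I_{k+1}\le(1-1/s_k)I_k+Q_k/(2\nu^2).$$

Since $I_0=0$, summation yields, for every $m\le n$,

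$$10a\sum_{k<m}\frac{I_k}{s_k}\le\frac14\sum_{k<m}Q_k. \tag{7}$$

The projection is nonexpansive, so (6) gives

$$D_{k+1}\le D_k-2\gamma Q_k+2\gamma\mathbb E\|\delta_k\|_M^2+2\gamma b_k(y_k)+\gamma^2\big(8G^2+88\rho Q_k+\nu^2\operatorname{tr}B\big).$$

Lemma 2(ii) with center $(y_k,y_k)$, together with the definition of $B$, gives

$$\mathbb E\|\delta_k\|_M^2+b_k(y_k)\le C\Gamma\sqrt{D_k/s_k}+\tfrac14Q_k+10aI_k/s_k .$$

Sum over $k<m$, and use (7) and $88\gamma\rho\le\frac12$:

$$D_m+\frac\gamma2\sum_{k<m}Q_k\le C\gamma\Gamma\sqrt{nD}+Cn\gamma^2\Lambda^2 .$$

Maximizing over $m$ gives $D\le Cn\gamma^2\Lambda^2$. It follows that $\sum_{k<n}Q_k\le Cn\gamma\Lambda^2$, and (7) completes the proof. ∎

#### (d) Descent of the envelope

We replace the proximal point of $x_k$ by a slowly moving version, whose motion we can also control. Put $z_0=\hat x_0$ and

$$z_{k+1}=\operatorname*{argmin}_{z\in X}\Big\{f(z)+\rho\|z-x_{k+1}\|^2+\frac1{2\gamma}\|z-z_k\|^2\Big\}. \tag{8}$$

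Let $u_k=x_k-z_k$ and $V_k=\mathbb E\|u_k\|^2$. Let $p_0=0$ and $p_k=(z_k-z_{k-1})/\gamma$. Define the descent, bias and noise totals

$$\mathcal D=\gamma\rho^2\sum_{k<n}V_k+\gamma\sum_{k\le n}\mathbb E\|p_k\|^2,\qquad \mathcal B=\rho\gamma\sum_{k<n}b_k(z_k)_+,\qquad \mathcal N=\rho n\gamma^2\Gamma^2 .$$

**Lemma 5.** *We have*

$$\frac\gamma8\sum_{k<n}\mathbb E\|\nabla e(x_k)\|^2\le\mathcal D,\qquad \frac{\mathcal D}3\le e(x_0)-\mathbb Ee(x_n)+2\mathcal B+\mathcal N. \tag{9}$$

*If $1/n\le\gamma\rho\le1$, then also*

$$\rho\gamma\Gamma\sum_{k<n}\sqrt{V_k/s_k}\le C\sqrt{\mathcal N(\mathcal D+\mathcal B+\mathcal N)}. \tag{10}$$

*Proof.* The function $\Phi_k=F+\rho\|\cdot-x_k\|^2$ is $\rho$-strongly convex, has minimizer $\hat x_k$, and satisfies $-p_k\in\partial\Phi_k(z_k)$. Thus $\rho\|z_k-\hat x_k\|\le\|p_k\|$, and so $\|\nabla e(x_k)\|\le2\rho\|u_k\|+2\|p_k\|$. This gives the first part of (9).

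Apply (6) with $v=2\rho u_k-p_k\in\partial F(z_k)$:

$$\mathbb E\|x_{k+1}-z_k\|^2\le(1-2\gamma\rho)V_k+2\gamma\mathbb E\langle p_k,u_k\rangle+2\gamma b_k(z_k)+\gamma^2G^2. \tag{11}$$

Convexity of $\Phi_{k+1}$ gives

$$\Phi_{k+1}(z_{k+1})+\gamma\|p_{k+1}\|^2\le f(z_k)+\rho\|x_{k+1}-z_k\|^2 .$$

Take expectations, insert (11), and use $2\rho\langle p_k,u_k\rangle\le\frac32\rho^2\|u_k\|^2+\frac23\|p_k\|^2$. Summing over $k$ gives the second part of (9), because $\Phi_0(z_0)=e(x_0)$ and $\Phi_n(z_n)\ge e(x_n)$.

For (10), put $\tilde V_k=\mathbb E\|u_k+\gamma p_k\|^2$. The left side of (11) equals $\tilde V_{k+1}$, so

$$\tilde V_{k+1}\le\tilde V_k+2\gamma b_k(z_k)+\gamma^2G^2 .$$

Also $\rho\gamma^2\mathbb E\|p_k\|^2\le\mathcal D$. Hence $\rho V_k\le4\rho V_j+C(\mathcal D+\mathcal B+\mathcal N)$ whenever $j\le k<n$.

If $k\ge n/2$, average this over $j\le k$ and use $1/n\le\gamma\rho$. We get $\rho V_k\le C(\mathcal D+\mathcal B+\mathcal N)$, which bounds the terms of (10) with $k\ge n/2$. By Cauchy–Schwarz, the other terms contribute at most

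$$\rho\gamma\Gamma\sqrt{2\textstyle\sum_{k<n}V_k}\le\sqrt{2\gamma\Gamma^2\mathcal D}\le\sqrt{2\mathcal N\mathcal D}. \qquad ∎$$

#### (e) Proof of Theorem 1

On $X$ we have $\rho\|x-\hat x\|^2\le f(x)-f(\hat x)\le G\|x-\hat x\|$, so $\|\nabla e(x)\|\le2G$. Consequently $e(x_n)-e(x_0)\le2n\gamma G^2$. These two bounds prove (4) when $\gamma\rho>1/200$.

Now assume $\gamma\rho\le1/200$. By (9), it suffices to show

$$\mathcal B\le\mathcal D/12+Cn\gamma^2\big(\rho\Gamma^2+P(\gamma)\big). \tag{12}$$

Given a path from Lemma 4, define $z_k^\circ$ by (8) with $y_k$ in place of $x_k$, starting from $z_0^\circ=z_0$. Subtracting the optimality conditions and using (2) gives

$$(\rho+\gamma^{-1})\|z_{k+1}-z_{k+1}^\circ\|\le2\rho\|x_{k+1}-y_{k+1}\|+\gamma^{-1}\|z_k-z_k^\circ\|.$$

Induction in the $L^2$ norm yields $\mathbb E\|z_k-z_k^\circ\|^2\le4D$. Therefore

$$\mathbb E\|(x_k,z_k)-(y_k,z_k^\circ)\|^2\le5D. \tag{13}$$

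*Case 1: $n\gamma\rho\le1$.* Lemma 4(i), Lemma 2(i) and (13) give $\mathcal B\le C\rho\gamma\Gamma\sqrt{nD}\le C\mathcal N$. This proves (12).

*Case 2: $n\gamma\rho>1$.* We give one bound for each entry of the minimum in $P(\gamma)$.

First apply Lemma 2(i) with center $(z_0,z_0)$. Cauchy–Schwarz gives $\mathbb E\|z_k-z_0\|^2\le n\gamma\mathcal D$. With (10), we obtain

$$\mathcal B\le C\sqrt{\mathcal N(\mathcal D+\mathcal B+\mathcal N)}+C\sqrt{n^2\gamma^3\rho^2\operatorname{tr}\Sigma\cdot\mathcal D}. \tag{14}$$

This bound suffices when $\Sigma=0$. Otherwise take the path of Lemma 4(ii), and apply Lemma 2(ii) with center $(y_k,z_k^\circ)$ and with $240a$ in place of $a$. Its middle term is then at most $\rho V_k/24$. By (10), (13) and Lemma 4(ii),

$$\mathcal B\le C\sqrt{\mathcal N(\mathcal D+\mathcal B+\mathcal N)}+\mathcal D/24+C\rho n\gamma^2\Lambda^2. \tag{15}$$

Here $\rho\Lambda^2=\rho\Gamma^2+\|\Sigma\|\operatorname{tr}M$. Apply $C\sqrt{xy}\le y/100+C'x$ to each square root in (14) and (15), and move the multiples of $\mathcal B$ to the left. The better of the two resulting bounds is (12). ∎

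### 5.4 Convergence Rate

Optimizing a constant stepsize in Theorem 1, once for each entry of the minimum, gives the following.

**Corollary.** *Assume (A1)–(A3). A suitable constant stepsize gives*

$$\mathbb E\|\nabla e(x_{\rm out})\|^2\le C\,\Gamma\sqrt{\frac{\rho\Delta}{nT}}+C\min\Bigg\{\sqrt{\frac{\|\Sigma\|\operatorname{tr}M\cdot\Delta}{nT}},\ \Big(\frac{\rho\Delta\Gamma}{\sqrt n\,T}\Big)^{2/3}\Bigg\}. \tag{16}$$

For linear predictors, choose $G\ge\max_i\|a_i\|$, so that $\Gamma^2\le2G^2$. There are four main consequences.

1. **Convex regularizer.** Take $M_0=0$ and a common $\beta_i=\beta$. Then $M=\beta\Sigma$, so $\|\Sigma\|\operatorname{tr}M\le\rho\operatorname{tr}\Sigma$. For linear predictors, (16) becomes $CG\sqrt{\rho\Delta/(nT)}$. This is the rate given by (3), for every $T\ge1$ and in every dimension.

2. **Well-spread data.** If $d\|\Sigma\|\le C\operatorname{tr}\Sigma$, the same rate holds for linear predictors with any weakly convex regularizer, because $\operatorname{tr}M\le d\rho$. This condition is typical of Gaussian data with $n\ge d$, as in the regression experiment of [1].

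3. **General components.** Suppose that each $f_i$ is $G$-Lipschitz and $\rho$-weakly convex, and depends on $x$ only through its projection onto a subspace of dimension at most $p$. Take $r=0$ and $\beta_i=\rho/G^2$, and let the rows of $A_i/G$ be an orthonormal basis of that subspace. The rate is $CG\sqrt{p\rho\Delta/(nT)}$. The choice $p=d$ is always available.

4. **Arbitrary regularizer.** For linear predictors with fixed $G,\rho,\Delta$, the rate is always $O((nT)^{-1/2}+n^{-1/3}T^{-2/3})$.

If $X=\mathbb R^d$ and $f$ is $L$-smooth with $L\le\rho$, then $\|\nabla f(x)\|\le\frac32\|\nabla e(x)\|$. For such linear predictors, items 1, 2 and 4 therefore also improve the smooth rate of [4] when $T\ll n$.

## 6 Worst-case Examples

Notation introduced in this section is local to it. Call an instance *normalized* if it satisfies (A1)–(A3) with linear predictors, convex losses, $\|a_i\|\le2$, $G=2$ and $\rho=\Delta=1$.

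**Theorem 2.** *For all $n,T\ge1$ and every constant stepsize $\gamma>0$, there is a normalized instance with the following property. For every sequence of permutations, every epoch $t<T$ and every $k$ with $3n/4\le k\le n$,*

$$\|\nabla e(x_k^t)\|^2\ge c\big((nT)^{-1/2}+n^{-1/3}T^{-2/3}\big).$$

*The same lower bound holds for $\mathbb E\|\nabla e(x_{\rm out})\|^2$.*

### 6.1 An Example with Hinge Losses

Each visit leaves a small mark in a private coordinate, and a slightly concave regularizer amplifies it. The marked components then exert a force in a shared coordinate. The algorithm does not feel this force, because it has already used those components.

**Proposition.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Suppose that*

$$\gamma\le w\le c_0,\qquad w^2T\le c_0\gamma,\qquad \theta:=\frac{C_0\log(2w/\gamma)}{n\gamma}\le1 .$$

*Then there is a normalized instance in dimension $n+2$, with hinge losses, a $1$-smooth regularizer, $M=\theta I$ and $\|\Sigma\|\le2w$, such that*

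$$\|\nabla e(x_k^t)\|^2\ge w/900$$

*for all sequences of permutations, all $t<T$ and all $3n/4\le k\le n$.*

*Proof.* Put $m=n\gamma$. By taking $C_0$ large, we may assume that $m$ and $n$ exceed any required absolute constant. Set

$$\eta=\frac{16w}m,\qquad \omega=\eta\sqrt n,\qquad L=m\omega,\qquad \theta_0=\frac{32\log(2w/\gamma)}m,\qquad n_1=\lceil n/16\rceil .$$

**The instance.** Write $x=(\tau,y,v)$, start at $0$, and let

$$X=[0,LT]\times[0,w]^n\times[-\sqrt w,\sqrt w].$$

Fix a $1$-periodic $C^2$ function $h:\mathbb R\to[0,1]$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac38,\frac{63}{64}]$. Let $W$ be the even function with $W(0)=0$ and $W'(s)=\min\{\theta_0s,\eta\}$ for $s\ge0$. Put $Q(y)=\sum_i(\eta y_i+W(y_i))$, and define

$$\phi_i(s)=(w/2-s)_+,\qquad a_i^\top x=y_i+\sqrt w\,v,$$

$$r(x)=U(\tau)+\eta\sum_iy_i-h(\tau/L)Q(y)+\sqrt w\,v+\tfrac12v^2 .$$

We will choose $U$ so that $\tau=L(t+k/n)$ at step $k$ of epoch $t$.

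**The dynamics.** Assume this formula for $\tau$ for the moment, and put $h_k=h(k/n)$. Let $-\chi_k\in[-1,0]$ be the hinge slope used at step $k$. The updates are

$$y_i\leftarrow\Pi_{[0,w]}\big(y_i-\gamma(1-h_k)\eta+\gamma h_kW'(y_i)+\gamma\chi_k\mathbf 1_{i=i_k}\big),$$

$$v\leftarrow(1-\gamma)v-\gamma\sqrt w\,(1-\chi_k).$$

Thus $v$ stays in $[-\sqrt w,0]$. A coordinate $y_i$ that equals zero stays there until $i$ is visited. While $h_k=0$, any $n_1$ consecutive steps without a visit bring $y_i$ to zero, because $\gamma\eta=16w/n$.

An index visited before step $n_1$ therefore has $y_i=0$ from step $2n_1\le n/4$ to the end of the epoch. An index visited at a step $j\ge n_1$ has $y_i=0$ from step $n_1$ until its visit. Hence $\chi_j=1$, and its later values in the epoch depend only on $j$. Consequently, for $2n_1\le k\le n$, the value $Q_k$ of $Q(y)$ at step $k$ depends neither on the permutations nor on $t$.

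Define

$$U'\big(L(t+k/n)\big)=-\omega+h'(k/n)Q_k/L\qquad(t\in\mathbb Z,\ 0\le k<n),$$

where the last term is zero for $k<2n_1$. Interpolate $U'$ linearly between these points. Then $\partial_\tau r=-\omega$ along the trajectory. Since $\gamma\omega=L/n$, induction confirms the assumed formula for $\tau$.

**The assumptions.** On the open set where all $|y_i|<2w$, we have $|Q|\le\omega L$ and $\|\nabla Q\|\le2\omega$. Since $n\eta\ge1$,

$$|Q_{k+1}-Q_k|\le2\eta(n\gamma\eta+\gamma)\le4\gamma\omega^2 .$$

It follows that $|U'|\le C\omega$ and that $U'$ is $(C/m)$-Lipschitz.

The $\tau\tau$ and $\tau y$ blocks of the Hessian of $h(\tau/L)Q(y)$ have norm at most $C\omega/L=C/m$. The $yy$ block has norm at most $\theta_0$ almost everywhere. So the part of $r$ that depends on $(\tau,y)$ has a gradient with Lipschitz constant $\theta_0+C/m\le\theta$. Hence $r$ is $1$-smooth, and (A2) holds with $M_0=\theta I$.

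Next, $\omega LT=256w^2T/\gamma\le256c_0$ and $\omega^2\le\omega LT$. On $X$, subgradients have norm at most $1+C(\omega+\sqrt w)$, and the oscillation of $f$ is at most $C(\omega LT+w)$. For small $c_0$ the instance is therefore normalized. The Gram matrix of the $a_i$ is $I+w\mathbf 1\mathbf 1^\top$, so $\|\Sigma\|=w+1/n\le2w$.

**Failure of stationarity.** At least $n/10$ indices are visited at steps in $[3n/8,n/2]$. Call them marked. Each has $y_i=\gamma$ just after its visit. Until it reaches $w$, every subsequent step with $h_k=1$ either multiplies $y_i$ by $1+\gamma\theta_0$ or adds $\gamma\eta$. At most $n_1$ steps of each kind are needed, so all marked coordinates reach $w$ by step $3n/4$.

In the last $n/64$ steps they lose at most $w/4$. Also, $v$ contracts by the factor $1-\gamma$ at every step from $n_1$ on. Thus, for $3n/4\le k\le n$,

$$y_i\ge\tfrac34w\ \text{ for marked } i,\qquad |v|\le\sqrt w\exp(-m/2)\le\sqrt w/20 .$$

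Let $(\hat\tau,\hat y,\hat v)$ be the proximal point of such an iterate. The function $f$ is $(\eta+1/n)$-Lipschitz in $y_i$, so optimality in that coordinate gives $|\hat y_i-y_i|\le\frac12(\eta+1/n)\le w/16$.

If $|\hat v|>\sqrt w/8$, then $|v-\hat v|\ge\sqrt w/60$. Otherwise $\hat y_i+\sqrt w\,\hat v>w/2$ for all marked $i$, so their hinge slopes at the proximal point vanish. The other slopes are at least $-1$. Optimality in $v$ then gives

$$3(v-\hat v)\ge v+\sqrt w/10\ge\sqrt w/20 .$$

In both cases $\|\nabla e(x)\|^2\ge4(v-\hat v)^2\ge w/900$. ∎

### 6.2 Proof of Theorem 2

We need two more examples. Both have $a_i=0$, $\phi_i=0$ and a convex regularizer, and their bounds hold at every iterate.

*Small steps.* Let $\alpha^2=\frac12\min\{1,(\gamma nT)^{-1}\}$. Take $r(x)=-\alpha x$ on $[0,1/\alpha]$, starting at $0$. All iterates lie in $[0,1/(2\alpha)]$, where $\|\nabla e\|^2=\alpha^2$.

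*Large steps.* If $\gamma\le\frac14$, take $r(x)=\max\{|x_2|,\ \gamma/4-\sqrt\gamma\,x_1\}$ on $\mathbb R^2$, starting at $(0,\gamma/2)$. The iterates alternate between $(0,\pm\gamma/2)$. Their proximal objective is at most $\gamma/8$ at $(\sqrt\gamma/4,0)$, which forces $\hat x_1\ge\sqrt\gamma/8$. If $\gamma>\frac14$, take $r(x)=|x|$ on $[-\frac18,\frac18]$, starting at $\frac18$. The iterates are $\pm\frac18$ and their proximal point is $0$. In both cases $\|\nabla e\|^2\ge\min\{\gamma,1\}/16$.

For every $\gamma$, one of these examples gives the lower bound $c(nT)^{-1/2}$. This establishes the first row of Table 1. It also proves the theorem when $n/T$ is below any fixed constant.

Now let $n/T$ be large, so that $n^{-1/3}T^{-2/3}$ is the larger term. Put

$$w=c_0n^{-1/3}T^{-2/3},\qquad \gamma_*=n^{-2/3}T^{-1/3}.$$

If $\gamma\le\gamma_*$, use the small-step example. If $\gamma\ge w$, use the large-step example. Otherwise $w^2T\le c_0\gamma$ and $w/\gamma\le(n/T)^{1/3}\le n\gamma$. Then $\theta\le C_0\log(2n\gamma)/(n\gamma)\le1$, and the Proposition applies. In this last case the output has $k\ge3n/4$ with probability at least $1/5$. ∎

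### 6.3 Further Discussions

The trace term in Theorem 1 is attained up to a logarithm. Take $n/T$ large, the SGD stepsize $\gamma=(nT)^{-1/2}$, and $w=c_0n^{-1/4}T^{-3/4}$. On the instance of the Proposition, RR has error at least $cw$, while $\gamma\|\Sigma\|\operatorname{tr}M\le Cw\log(n/T)$. By (3), SGD on the same instance and with the same stepsize is better by a factor of order at least $(n/T)^{1/4}$.

Three questions remain. The instances of Theorem 2 depend on a constant stepsize, so we have no lower bound for varying schedules. The theorem also does not exclude better output rules that favor the early part of an epoch. Finally, we do not know whether the factor $\sqrt p$ in Table 1 is sharp.
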